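# Which Convex Functions Are Optimal Value Functions of Dec-POMDPs?

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal value function of a finite-horizon decentralized partially observable Markov decision process (Dec-POMDP) is piecewise linear and convex over occupancy states. Exact planners use this structure to transfer values between occupancy states. We determine what other structure there is, for finite models with rational data and at least two agents.

For finite horizons, we consider occupancy states supported on a fixed subset of the states, with at most exponentially many history labels in the horizon. We show that five properties are necessary and sufficient for a sequence of functions to be the optimal value functions of one Dec-POMDP, exactly and at all horizons. The exponential bound on labels cannot be relaxed.

For discounted problems, we characterize value functions on the whole belief simplex, with no auxiliary states, when observations may depend on both the old and the new state. They are the convex Lipschitz functions whose lower bounds can be certified to accuracy $\epsilon$ in time polynomial in $1/\epsilon$, except for affine functions with an irrational coefficient. Hence every fixed two-state discounted Dec-POMDP can be evaluated in time polynomial in $1/\epsilon$ if and only if $\mathsf E=\mathsf{NE}$.

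## 1. Introduction

Teams of robots, sensors and network nodes often pursue a common objective while each member sees only its own observations. Planning for such a team is practical only when the problem has structure that an algorithm can use.

For a single agent, that structure lies in the value function. In a partially observable Markov decision process (POMDP), the finite-horizon value is piecewise linear and convex in the belief (Smallwood & Sondik, 1973). Values computed at a few beliefs therefore bound the values at all others. For a fixed discounted POMDP, interpolation on a grid gives accuracy $\epsilon$ in time polynomial in $1/\epsilon$ (Lovejoy, 1991).

The Dec-POMDP extends this model to teams (Bernstein, Givan, Immerman, & Zilberstein, 2002). Dibangoye, Amato, Buffet, and Charpillet (2016) showed that its value is piecewise linear and convex in the *occupancy state*, the joint distribution of the state and the private histories. They also showed that merging histories preserves upper bounds. These two facts let them solve standard benchmarks over much longer horizons than before.

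This success suggests looking for further properties, since each could give a new way to transfer values. There is also a reason to expect some. A Dec-POMDP is specified by finitely many numbers, while its value functions live on spaces whose dimension grows exponentially.

This article proves three results about that question.

1. **Finite horizons (Theorem 1).** Consider occupancy states over a fixed subset of the states, with at most exponentially many labels. On this domain, value functions have five properties: piecewise linearity and convexity with bounded coefficients and denominators, monotonicity under merging, additivity across common knowledge, bounded change with the horizon, and verifiability. Every sequence of functions with these properties is realized exactly by a single finite Dec-POMDP.
2. **Sharpness (Theorem 2).** With more than exponentially many labels, the five properties are not sufficient, even for approximate realization.
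3. **Discounting (Theorem 3).** For any finite state set and rational discount factor, we characterize the functions on the belief simplex that are optimal value functions of Dec-POMDPs with that very state set.

For one horizon, a converse is easy, because an action can name a linear piece. The difficulty is to serve all horizons with one model. A linear piece then has exponentially many entries, so the agents have no time to name it. Moreover, agents with different histories may have different pieces in mind. We build an environment that checks, in linear time, that the agents have chosen a legitimate piece and have all chosen the same one. It then pays one entry of that piece exactly.

## 2. Background on Dec-POMDPs

This section fixes the model, states the one deep result that we import, and discusses earlier work.

### 2.1 Problem Definition and Notations

**Definition 1.** *A **Dec-POMDP** has $N\ge2$ agents, a finite state set $S$, and finite action and observation sets $A^i$ and $Z^i$ for each agent $i$. Joint action $a$ in state $s$ yields reward $r(s,a)$. It leads to state $s'$ and joint observation $z$ with probability $p(s',z\mid s,a)$. All rewards and probabilities are rational and do not depend on time.*

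As in Bernstein et al. (2002), observations may depend on both $s$ and $s'$. Storing $z$ in the state makes them depend on $s'$ alone, so this convention matters only in Section 5, where the state set is prescribed.

A policy maps an agent's own past actions and observations to actions. Rewards are not observed. Random coins that are independent of the model do not improve the optimal value, even when shared, so upper bounds need only be proved for deterministic policies.

**Remark 1 (Grouping steps).** *Any $h$ consecutive steps can be turned into one. An action becomes a policy tree of depth $h$, an observation becomes a list of $h$ observations, and the reward is the expected, suitably discounted, sum over the group. The state set is unchanged.*

We write $[k]=\{1,\dots,k\}$. The classes $\mathsf E$ and $\mathsf{NE}$ are deterministic and nondeterministic time $2^{O(n)}$.

### 2.2 Occupancy States

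Fix a nonempty set $S_0\subseteq S$. An **occupancy state with $k$ labels** is a nonnegative function $\xi$ on $S_0\times[k]^N$. We allow any total mass $|\xi|$. The label $\theta^i$ stands for the history, or cluster of histories, of agent $i$, and the agent may base its policy on it. With one label and unit mass, $\xi$ is a belief.

A joint policy for $T$ remaining steps has a **value vector** $\beta$. Its entry $\beta(s,\theta)$ is the expected total reward from state $s$ and joint label $\theta$. The optimal value is $V_T(\xi)=\max_\beta\langle\xi,\beta\rangle$.

Given maps $f=(f^1,\dots,f^N)$ on labels, $f_*\xi$ denotes the image of $\xi$ under $(s,\theta)\mapsto(s,f^1(\theta^1),\dots,f^N(\theta^N))$.

### 2.3 Proofs of Proximity

Let $\mathcal L$ be a set of pairs $(w,y)$ of binary strings. Call $y$ **far from $\mathcal L_w$** if it differs in more than a tenth of its positions from every $y'$ of the same length with $(w,y')\in\mathcal L$. This holds vacuously if there is no such $y'$.

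The following is due to Mie (2009), building on Ben-Sasson, Goldreich, Harsha, Sudan, and Vadhan (2005) and Dinur (2007).

**Fact 1.** *For every $\mathcal L\in\mathsf{NP}$ there are a constant $q$ and a verifier with the following properties. Given $w$ and the length $|y|$, it tosses $O(\log(|w|+|y|))$ coins and runs in time polynomial in $|w|$ and $\log|y|$. It outputs $q$ positions, each in $y$ or in a proof string of polynomial length, and a predicate on the bits at those positions. If $(w,y)\in\mathcal L$, some proof satisfies the predicate with probability $1$. If $y$ is far from $\mathcal L_w$, every proof violates it with probability at least $1/2$.*

### 2.4 Earlier Work and Its Limitations

The structural properties that we use are known. Occupancy states and their convexity are due to Dibangoye et al. (2016), and Oliehoek (2013) introduced a closely related statistic. Lehrer, Rosenberg, and Shmaya (2010) compare the information structures of teams through garbling. Conditioning on common knowledge underlies the approach of Nayyar, Mahajan, and Teneketzis (2013). These works do not determine which functions a fixed finite model can produce. Anderson and Montúfar (2026) study a different question, namely the set of feasible value vectors of a given POMDP.

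The hardness results of Bernstein et al. (2002) and Rabinovich, Goldman, and Rosenschein (2003) build a new model for each instance. They control whether one value exceeds a threshold. We need to control an entire function, exactly.

Our constructions draw on multi-prover proofs (Babai, Fortnow, & Lund, 1991; Fortnow, Rompel, & Sipser, 1994). The closest precedent is Feige and Shamir (1992), who let a finite automaton store a signed tape with two provers; see Dimitrijevs and Yakaryılmaz (2018) for an exposition. We adapt their idea so that values are preserved exactly, even when the environment relays messages between agents. Characterizing the quantities a finite system can produce by a computability condition follows the example of Hochman and Meyerovitch (2010).

## 3. Building Dec-POMDPs from Referees

This section provides two tools. Section 3.1 introduces environments with unbounded memory, and Section 3.2 turns them into Dec-POMDPs. Section 3.3 shows that they can test exponentially long objects in linear time.

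### 3.1 Referees

**Definition 2.** *A **referee** has a finite set of control states, containing $S_0$ and an absorbing state REJECT. It also has finitely many initially empty stacks over a finite alphabet. Each stack has one agent as its **keeper**. The control state determines a rational reward and the stacks to be popped, which are never empty.*

*In one step, the referee pops those stacks, receives a joint action and tosses a fresh finite coin with rational probabilities. It then chooses its next control state, a message for each agent, and at most one symbol to push on each stack.*

*An agent observes its message, the symbols pushed on the stacks it keeps, and the **schedule**. The schedule lists the stacks just pushed, the stacks to be popped next, and the current phase.*

A referee runs in **rounds** of three phases.

- In the *listening phase* it reads actions. Actions are ignored at all other times.
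- In the *refresh phase* it moves the whole content of each stack to an empty spare stack with the same keeper, and back again.
- In the *working phase* it may compute, send any information, or reject.

We impose one rule.

> **(R)** Fix the coins, the play before a round, and the actions of agent $i$. From the start of the round to the end of its refresh phase, what agent $i$ observes does not depend on the other agents' actions.

There is one permitted exception. The first listening phase may be **self-timed**. Each agent then dictates one letter per step onto a stack that it keeps, and marks its last letter. If all agents mark at the same step, the refresh begins. If only some do, the referee rejects at once. No messages are sent until this first refresh is over.

Two stacks simulate a tape, so a referee can run a multitape Turing machine with constant overhead. The schedule reveals only its head movements. We call a computation **oblivious** if its schedule depends only on a given length parameter $n$.

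### 3.2 Removing the Stacks

Score a play by $\sum_{t\ge0}\omega_t r_t$, where $r_t$ is the reward at step $t$ and the weights $\omega_t\ge0$ are summable. This covers both finite horizons and discounting.

**Lemma 1.** *For every referee there is a Dec-POMDP $M$, whose states include $S_0$, such that for all weights and all occupancy states over $S_0$:*

*(a) the optimal value of $M$ is at most that of the referee;*

*(b) every joint policy that the referee never rejects has a counterpart in $M$ with the same value.*

*Moreover, if each step's joint observation determines the referee's new control state, then it determines the new state of $M$.*

*Proof.* The agents will store the stacks, protected by one-time authentication in the manner of Wegman and Carter (1981). Take a finite field $\mathbb F$ with at least $6N$ elements that contains the stack alphabet. A *key* is a pair $(u,u')\in\mathbb F^2$. Under this key, the *tag* of $m\in\mathbb F^3$ is
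$$u'+m_1u+m_2u^2+m_3u^3 .$$

*The model.* A state of $M$ consists of the control state and, for each stack, one current key per agent. The states of $S_0$ carry dummy keys. Agent $i$ is shown the current keys of agent $i+1$, with indices modulo $N$.

On a push, $M$ replaces the keys of that stack by fresh uniform ones. Agent $i$ receives a *record* consisting of a vector $m$ and its tag under agent $i$'s new key. The vector contains the replaced key of agent $i+1$. It also contains the pushed symbol if $i$ is the keeper, and $0$ otherwise.

On a pop, every agent returns a record as part of its action. If all tags are correct under the current keys, $M$ reads the symbol and the previous keys from the records. Otherwise $M$ moves to REJECT, which everyone observes. Let $R$ bound the absolute values of the referee's rewards. A failed check and every step in REJECT yield $-3R$. All other rewards are unchanged.

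Returning the records faithfully proves (b). The last assertion holds because every current key is shown to some agent.

*An ideal play.* To prove (a), fix a joint policy of $M$. Run it with the same records and keys, but let the referee use its true stacks and its own rewards, ignoring what is returned. Draw the keys in advance, one for each agent, step and stack. Once they are fixed, an agent's records are functions of its own observations. So the ideal play is a mixture of joint policies for the referee, and its value is at most the referee's optimal value.

If a self-timed phase ends in rejection, extend each agent's view fictitiously to the end of the first refresh, as if the others marked at the same step as it does. Let $\tau_i$ be the first step at which agent $i$, in this extended view, returns an altered record. Let $G_i$ be the event that this record has a correct tag, taking the first such record if there are several. We claim that for every $t'$,
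$$\Pr(\tau_i=t',\,G_i)\le\frac{1}{2N}\Pr(\tau_i=t').\tag{1}$$

Consider agent $i$'s key $(u,u')$ for a given stack and step $t$. Fix the initial state, the labels, the coins and all other keys. The vector issued at step $t$ does not depend on this key. Hence $u$ is still uniform given the tag.

Given the tag, $u$ can influence agent $i$ only through the other agents' actions after step $t$. Those actions are read only in listening phases. If one is read while the record is on its stack, then the record is popped by the end of that round's refresh. By (R), these actions do not affect agent $i$'s view before it must return the record. In a self-timed round the same holds for the extended view, in which the other agents' actions play no part.

Thus whether agent $i$ first alters this record at step $t'$, and what it returns, do not depend on $u$. Changing only the tag always fails. Changing the vector succeeds only if $u$ is a root of a nonzero polynomial of degree at most $3$. This has probability at most $3/|\mathbb F|\le1/(2N)$. Summing over stacks and steps $t$ gives (1).

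*Comparing the plays.* Let $\tau_0$ be the first step that the ideal play spends in REJECT. Put $\tau=\min(\tau_0,\dots,\tau_N)$ and $W_t=\sum_{j\ge t}\omega_j$, with $W_\infty=0$. The real and ideal plays earn the same rewards before $\tau$.

Let $U$ be the event that $\tau<\tau_0$ and all checks pass at step $\tau$. On $U$, some agent has $\tau_i=\tau$ and $G_i$ occurs. Since $W_{\tau_i}\le W_\tau$, inequality (1) gives
$$\mathbb E[W_\tau\mathbf 1_U]\le\sum_i\mathbb E[W_{\tau_i}\mathbf 1_{G_i}]\le\tfrac12\,\mathbb E[W_\tau].$$
On $U$, the real play gains at most $2RW_\tau$ over the ideal one. Off $U$, it loses at least $2RW_\tau$. Its expected gain is therefore at most zero. □

The refresh phase is what makes relaying safe. An agent may hide a partner's keys in what it dictates, but those keys have expired before anything is passed on.

### 3.3 Testing a Table in Linear Time

The next lemma, proved in Appendix A.1, checks a short claim $w$ against an exponentially long table held by agent 2.

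**Lemma 2.** *Let $\mathcal L\in\mathsf{NP}$ and let $c_1,c_2$ be positive integers. Suppose the referee has $n$ in unary and $w\in\{0,1\}^{c_1n}$ on tapes kept by agent 1. There are a constant $\delta>0$ and a subroutine of $O(n)$ zero-reward steps, ending in REJECT or in an absorbing zero-reward state, with the following properties.*

*(a) In one branch, agent 2 is sent a position $x\in\{0,1\}^{c_2n}$ and answers one bit. In this branch its observations during the subroutine, up to that answer, depend only on $n$ and $x$. Its policy and earlier history thus define a **table** $y$ of length $2^{c_2n}$.*

*(b) If agents 1 and 2 agree on $y$ beforehand, they can ensure that no $w$ with $(w,y)\in\mathcal L$ is rejected.*

*(c) If agent 2's table is far from $\mathcal L_w$, the subroutine rejects with probability at least $\delta$.*

*This remains true if agent 1 is shown everything that the subroutine keeps in the control state, except agent 2's answer.*

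## 4. Characterizing Finite-Horizon Value Functions

Section 4.1 states the characterization and Section 4.2 proves its converse direction. Section 4.3 shows that its bound on labels is sharp.

### 4.1 Five Properties

Let $k_0\le k_1\le\cdots$ be positive integers, with $k_T$ computable in time polynomial in $2^Tk_T$. Let $X_T$ be the set of occupancy states over $S_0$ with $k_T$ labels. Padding with zeros gives $X_T\subseteq X_{T+1}$.

**Definition 3.** *A sequence of functions $F_T\colon X_T\to\mathbb R$, $T\ge0$, is **admissible** if there are integers $L\ge1$ and $D\ge2$ and nonempty sets of vectors $\Lambda_T$ such that:*

- **(C1) Convexity.** *$F_T(\xi)=\max_{\alpha\in\Lambda_T}\langle\xi,\alpha\rangle$, and all entries of vectors in $\Lambda_T$ lie in $D^{-T}\mathbb Z\cap[-LT,LT]$.*
- **(C2) Merging.** *$F_T(f_*\xi)\le F_T(\xi)$ for all maps $f^i\colon[k_T]\to[k_T]$.*
- **(C3) Common knowledge.** *$F_T(\xi+\xi')=F_T(\xi)+F_T(\xi')$ whenever no label of any agent has positive mass in both $\xi$ and $\xi'$.*
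- **(C4) Horizon.** *$|F_{T+1}(\xi)-F_T(\xi)|\le L|\xi|$ for $\xi\in X_T$.*
- **(C5) Verifiability.** *Membership in $\Lambda_T$ is decidable in nondeterministic time polynomial in $2^Tk_T$.*

**Theorem 1.** *Let $N\ge2$ and $k_T\le2^{O(T)}$. A sequence $(F_T)$ is admissible if and only if there is an $N$-agent Dec-POMDP, whose states include $S_0$, such that*
$$V_T(\xi)=F_T(\xi)\qquad\text{for all }T\ge0\text{ and all }\xi\in X_T .$$

*Proof of necessity.* Let $\Lambda_T$ be the set of value vectors of deterministic joint policies. Let $L$ bound the absolute rewards and let $D$ be a common denominator of the data. This gives (C1).

Composing a policy with $f$ gives (C2). Policies on disjoint label sets can be chosen independently, which gives (C3). Extending or truncating a policy by one step gives (C4). For (C5), guess a policy tree for every label and evaluate the result. □

### 4.2 Sufficiency of the Five Properties

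Let $(F_T)$ be admissible. We construct a referee and an integer $h$ such that the optimal value over $hT$ steps is $F_T$, and is attained without rejection. Lemma 1 and Remark 1 then complete the proof of Theorem 1. Since $F_0=0$, we assume $T\ge1$.

#### 4.2.1 Encodings

We need to encode labels, numbers and vectors.

- **Labels.** Fix an alphabet whose words of length $n$ number at least $k_n$, for all $n\ge1$. Such a word denotes a label in $[k_n]$ by reduction modulo $k_n$.
- **Numbers.** A *bill* is a word $(e_j,d_j)_{j\le n}$ with $e_j\in\{-L,\dots,L\}$ and $d_j\in\{0,\dots,D-1\}$. Its amount is $v=\sum_jv_j$, where $v_j=e_j+d_jD^{-j}\in[-L,L+1]$. Every entry of a vector in $\Lambda_n$ is the amount of some bill.
- **Vectors.** A vector in $\Lambda_n$ has $2^{O(n)}$ bits. Fix a polynomial-time binary code $E$ for these vectors, of length $2^{c_2n}$ and relative distance at least $1/4$. A Reed–Solomon code concatenated with the Hadamard code suffices.

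#### 4.2.2 The Referee

Put $B=2L+1$. Each step in REJECT costs $P\ge B$. The constants $h$ and $P$ are chosen below. The referee retains the initial state $s$ in its control state, and rewards not mentioned are zero.

1. **Declaration.** In a self-timed phase, each agent dictates a word. Every step costs $B$. If the words have a common length $n$, they denote a joint label $\vartheta\in[k_n]^N$.
2. **Comparison.** The referee draws a uniform position $x\in\{0,1\}^{c_2n}$ and sends it to every agent except agent 2. Each of those agents answers one bit.
3. **Billing.** The referee copies $s$, the declared words and the answers to agent 1's tapes. Agent 1 dictates a bill of length $n$.
4. **Settlement.** A public fair coin selects either *testing* or *payment*.

Each dictation or answer is the listening phase of a round, and is passed on only after that round's refresh. So (R) holds. Stages 2 and 3 are oblivious. Stages 1 to 3 consist of a fixed number of passes over words of length affine in $n$. They therefore take exactly $c_3n+c_4$ steps, for constants $c_3\ge1$ and $c_4$.

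*Testing.* Let $w$ encode $s$, the declared words, $x$, the answers and the bill. Define $\mathcal L$ by letting $(w,y)\in\mathcal L$ when there is $\alpha\in\Lambda_n$ such that
$$y=E(\alpha),\qquad v=\alpha(s,\vartheta),\qquad\text{every answer in stage 2 equals }y_x .$$
By (C5), $\mathcal L\in\mathsf{NP}$. The referee assembles $w$ obliviously and runs Lemma 2. This branch ends within $c_5n$ steps of the start, where $c_5$ does not depend on $h$ or $P$.

*Payment.* Number the steps from 1. At step $c_3n+j(h-c_3)$, for $j=1,\dots,n$, the referee pays
$$2(B+e_j+d_j\chi_j).$$
Here $\chi_j$ is a flag that starts at $1$ and survives with probability $1/D$ before each installment. Thus $\Pr(\chi_j=1)=D^{-j}$. The last installment falls on step $hn$, and every later step costs $2L/h$.

Choose $h\ge4c_5$, large enough to leave time for reading one letter of the bill before each installment.

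#### 4.2.3 The Value Is at Least $F_T$

Let $\alpha\in\Lambda_T$ attain $F_T(\xi)$. Each agent declares its true label with $n=T$, and all agents use the table $E(\alpha)$. Agent 1 bills $\alpha(s,\theta)$.

By Lemma 2(b), there is no rejection. Payment occurs with probability $1/2$, so the expected total is $-BT+\sum_j(B+v_j)=\alpha(s,\theta)$. The value at $\xi$ is $F_T(\xi)$.

#### 4.2.4 The Value Is at Most $F_T$

Fix a deterministic joint policy, extended arbitrarily beyond the horizon. Let $\beta$ be its value vector over $hT$ steps.

*Proposals.* A label $\theta^i$ determines the word that agent $i$ dictates if it is not interrupted. Suppose this word has length $n\le2T$, and let $f^i(\theta^i)\in[k_n]$ be the label it denotes.

The label $\theta^i$ also determines a table. For $i\ne2$, the table lists the agent's answers in stage 2. For $i=2$, it is the table of Lemma 2(a); this is well defined because agent 2 learns nothing beyond $n$ before the test.

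Let $\alpha\in\Lambda_n$ have the codeword nearest to this table, with ties broken in a fixed way. We call $(n,\alpha)$ the **proposal** of $\theta^i$. Other labels have no proposal. By the triangle inequality,
$$\text{the table is at relative distance at least }1/8\text{ from }E(\alpha')\text{ for all }\alpha'\in\Lambda_n\setminus\{\alpha\}.\tag{2}$$

We claim that
$$\beta(s,\theta)\le\begin{cases}\alpha(s,f(\theta))-L|n-T|&\text{if every }\theta^i\text{ has the same proposal }(n,\alpha),\\-LT&\text{otherwise.}\end{cases}\tag{3}$$

*Wrong lengths.* If the words do not have a common length $n<hT$, every step costs at least $B$, and (3) holds.

Otherwise, condition on $x$. Let $J$ be the number of installments scheduled within the horizon. Then $J=n$ if $n\le T$, and $J<T$ if $n>T$. Apart from rejection costs, the expected total reward is
$$\Gamma=-B(n-J)+\sum_{j\le J}v_j-L\max(T-n,0).$$
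Since $B+v_j\ge L$ and $v_j\le L+1$, we have
$$\Gamma\le v-L|n-T|\qquad\text{and}\qquad\Gamma\le-B(n-J)+(L+1)T.\tag{4}$$
For $n>2T$, the second bound is at most $-LT$. So we may assume $n\le2T$.

*False claims.* Let $(n,\alpha)$ be agent 2's proposal. Call $w$ *true* if $(w,E(\alpha))\in\mathcal L$. If $w$ is true, (4) bounds the conditional reward by $\alpha(s,f(\theta))-L|n-T|$. This number lies in $[-3LT,LT]$.

If $w$ is false, (2) shows that agent 2's table is far from $\mathcal L_w$. With probability at least $\delta/2$, the referee then rejects by step $2c_5T\le hT/2$. The conditional reward is at most
$$(L+1)T-\delta PhT/4,$$
and we choose $P$ so that this is at most $-15LT$. This proves the first case of (3).

*Different proposals.* Suppose some agent proposes $(n,\alpha')$ with $\alpha'\ne\alpha$. By (2), its answer differs from $E(\alpha)_x$ with probability at least $1/8$, and then $w$ is false. Hence
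$$\beta(s,\theta)\le\tfrac78LT-\tfrac18\cdot15LT=-LT .$$
This completes the proof of (3).

*Using the structural properties.* For each proposal $g=(n,\alpha)$, let $\xi_g$ be the restriction of $\xi$ to joint labels whose components all propose $g$. Let $\xi'=\sum_g\xi_g$.

We have $f_*\xi_g\in X_n$. Apply (C2) at horizon $\max(n,T)$, extending $f$ arbitrarily outside the labels that propose $g$, and apply (C4) on $X_{\min(n,T)}$. This gives
$$\langle f_*\xi_g,\alpha\rangle\le F_n(f_*\xi_g)\le F_T(\xi_g)+L|n-T|\,|\xi_g| .$$
Different proposals use disjoint labels of every agent. So (3), (C3) and (C1), in that order, give
$$\langle\xi,\beta\rangle\le\sum_gF_T(\xi_g)-LT|\xi-\xi'|=F_T(\xi')-LT|\xi-\xi'|\le F_T(\xi).$$
This ends the proof of Theorem 1. □

Each structural property neutralizes a deviation that the referee does not detect. Misreporting a label is useless by (C2). Coordinating on different vectors in different parts of the occupancy state is useless by (C3). Misreporting the horizon is useless by (C4).

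### 4.3 The Exponential Bound Is Sharp

**Theorem 2.** *Let $N=2$ and $S_0=\{0,1\}$, and suppose that $(\log k_T)/T$ is unbounded. There is an admissible sequence $(F_T)$ such that every Dec-POMDP whose states include $S_0$ satisfies*
$$\limsup_{T\to\infty}\ \sup_{\xi\in X_T,\ |\xi|=1}|V_T(\xi)-F_T(\xi)|\ge\tfrac12 .$$

*Proof.* Put $m=\lfloor\log_2k_T\rfloor$. Let $\Lambda_0=\{0\}$. For $T\ge1$, let $\Lambda_T$ consist of the vectors
$$\alpha(s,\theta)=(-1)^{s+f^1(\theta^1)\cdot f^2(\theta^2)},\qquad f^i\colon[k_T]\to\mathbb F_2^m .$$
The resulting $F_T$ is the value of a one-step team problem with rewards $\pm1$. It is admissible with $L=2$.

Identify $2^m$ labels with $\mathbb F_2^m$, and draw $\theta^1$ and $\theta^2$ independently and uniformly. In $\xi$, let $s=\theta^1\cdot\theta^2$. In $\xi'$, let $s$ be an independent fair bit. Then $F_T(\xi)=1$ and $F_T(\xi')=0$.

Now fix a Dec-POMDP and expand a value vector over sequences of joint actions and observations. The joint labels consistent with a given sequence form a rectangle. So each matrix $\beta(s,\cdot,\cdot)$ is a combination of rectangle indicators with total absolute weight at most $C^T$, for a constant $C$.

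By Lindsey's lemma (see Chor & Goldreich, 1988), the sum of $(-1)^{\theta^1\cdot\theta^2}$ over any rectangle has absolute value at most $2^{3m/2}$. Since $\xi-\xi'=\frac12 4^{-m}(-1)^{s+\theta^1\cdot\theta^2}$, we obtain
$$|V_T(\xi)-V_T(\xi')|\le C^T2^{-m/2}.$$
This tends to zero along a subsequence, which proves the theorem. □

## 5. Characterizing Discounted Value Functions

We now fix a rational discount factor $\gamma\in(0,1)$ and consider infinite-horizon values on the belief simplex $\Delta(S)$. These may be irrational and strictly convex. Section 5.1 states the result, Section 5.2 realizes a function with auxiliary states, and Section 5.3 removes them.

### 5.1 The Characterization

**Definition 4.** *A function $F\colon\Delta(S)\to\mathbb R$ is **certifiable** if there is a nondeterministic algorithm with the following behavior. On a rational belief $b$, a rational $v$ and an integer $n\ge1$, it runs in time polynomial in $2^n$ and the length of $(b,v)$. It accepts if $v\le F(b)$ and rejects if $v>F(b)+2^{-n}$.*

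We write $F(s)$ for the value at the belief concentrated on $s$.

**Theorem 3.** *Let $S$ be a finite set, $N\ge2$, and $\gamma\in(0,1)$ rational. A function $F\colon\Delta(S)\to\mathbb R$ is the optimal $\gamma$-discounted value function of an $N$-agent Dec-POMDP with state set exactly $S$ if and only if:*

*(i) $F$ is convex, Lipschitz and certifiable; and*

*(ii) if $F$ is affine, then every $F(s)$ is rational.*

**Example 1 (Two states).** *Let $b\in[0,1]$ be the probability of the first of two states. Each of $e^b$, $\sqrt{1+b^2}$ and $\pi+b^2$ is the optimal value function of some two-state Dec-POMDP with rational data. The function $\pi+b$ is not.*

*Proof of necessity.* The value is a supremum of uniformly bounded linear functions, so it is convex and Lipschitz. To certify it, take a horizon $O(n)$ beyond which rewards contribute at most $2^{-n-1}$ in absolute value. Guess a policy for that horizon, and accept if its value is at least $v-2^{-n-1}$.

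For (ii), start in $s$, play $a$, and let $b'$ be the distribution of the next state. The optimal continuation value is at least $F(b')$, since the agents can ignore their first observations. It is at most $\sum_{s'}b'(s')F(s')$, since revealing the state and those observations cannot hurt. If $F$ is affine, the two bounds coincide. The numbers $F(s)$ then solve the Bellman equation of a finite MDP with rational data, so they are rational. □

For sufficiency we use two agents. Any others receive a single action.

### 5.2 Realization with Auxiliary States

**Lemma 3.** *Let $G$ be convex, Lipschitz and certifiable on $\Delta(S)$. There is a two-agent Dec-POMDP $M_1$, whose states include $S$, with optimal $\gamma$-discounted value $G$ on $\Delta(S)$. In $M_1$, each step's joint observation determines the new state.*

*Proof.* At every belief, $G$ has a supporting linear function, and these can be chosen uniformly bounded. After a rational affine change of scale, we may take their coefficient vectors in $[0,1]^S$.

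Digits $d_1,d_2,\ldots\in\{0,1\}^S$ define $\alpha=\sum_t2^{-t}d_t$, with partial sums $\alpha_n$. Call the prefix of length $n$ *certified* if the algorithm for $G$ accepts $(b,\langle b,\alpha_n\rangle,n)$ for every belief $b$ with coordinates in $2^{-n}\mathbb Z$.

If $\langle\cdot,\alpha\rangle\le G$, every prefix is certified. Conversely, suppose the prefix of length $n$ is certified. Rounding to the grid gives
$$\langle b,\alpha\rangle\le G(b)+C2^{-n}\quad\text{for all }b,\qquad C=2+2|S|.\tag{5}$$
This bound also holds trivially for $n=0$.

*The referee.* Agent 1 dictates one digit vector per step. After each, the listening phase ends with probability $1/4$. If it ends after $n$ digits, the referee applies Lemma 2 to the language of pairs
$$(\text{certified prefix of length }n,\ 0^{2^n}),$$
which is in $\mathsf{NP}$. Certified prefixes can pass surely. Any other prefix is rejected with probability at least $\delta$, by step $cn$ for a constant $c\ge1$. Each step in REJECT costs $P$.

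Use a rational discount factor $\gamma_0<1$ with $\gamma_0^c\ge2/3$. Number the steps from 0. At step $t$, just after $d_t$ is dictated, pay $d_t(s)\chi_t/(2\gamma_0)$. The flag $\chi_t$ starts at $\chi_1=1$ and survives each further digit with probability $2/(3\gamma_0)$. The expected discounted payment for $d_t$ is
$$\Big(\frac34\Big)^{t-1}\Big(\frac2{3\gamma_0}\Big)^{t-1}\gamma_0^{\,t}\,\frac{d_t(s)}{2\gamma_0}=2^{-t}d_t(s).$$

Agent 2 is shown $s$, the flag and its own answer. Agent 1 is shown the rest of the control state. Rule (R) holds, and the joint observation determines the control state.

*Its value.* While dictating, agent 1 learns nothing about $s$ or the flag. A deterministic policy therefore fixes one vector $\alpha$, and earns $\langle b,\alpha\rangle$ less rejection costs. A supporting vector at $b$ earns $G(b)$ without rejection.

If all prefixes are certified, (5) gives $\langle b,\alpha\rangle\le G(b)$. Otherwise, let $n$ be the first uncertified length. By (5), the excess over $G(b)$ is at most $2C2^{-n}$. The expected rejection cost is at least
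$$\tfrac14\big(\tfrac34\big)^{n-1}\delta P\big(\tfrac23\big)^n=\tfrac13\delta P2^{-n}.$$
For $P\ge6C/\delta$, the optimal value is thus $G$. Apply Lemma 1.

To change the discount factor to $\gamma$, group $h$ steps with $\gamma_0^h\le\gamma$. After each group, continue with probability $\gamma_0^h/\gamma$. Otherwise enter a publicly observed absorbing state with reward zero. □

### 5.3 Removing the Auxiliary States

The agents will carry the state of $M_1$ by handing back their latest observations. The hidden state will serve as a checksum. A **card** for agent $i$ is a pair $c^i=(z^i,u^i)\in Z^i\times[m]$. The following lemma is proved in Appendix A.2.

**Lemma 4.** *Let $Z^1,Z^2$ be finite, $|S|\ge2$ and $\epsilon>0$. For large $m$ there is a map $g$ from pairs of cards to $S$ with the following properties. Fix any $(z^1,z^2)$ and let $u^1,u^2$ be independent and uniform.*

*(a) If maps $\phi^i\colon\{z^i\}\times[m]\to Z^i\times[m]$ satisfy $g(\phi^1(c^1),\phi^2(c^2))=g(c^1,c^2)$ for all $u^1,u^2$, then neither map changes any card.*

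*(b) For every rectangle $U\subseteq[m]^2$ and every $s\in S$, the probability that $(u^1,u^2)\in U$ and $g(c^1,c^2)=s$ is within $\epsilon$ of $|U|/(m^2|S|)$.*

*Proof of sufficiency in Theorem 3.* A rational affine $F$ is realized by absorbing states with rewards $(1-\gamma)F(s)$. So suppose $F$ is not affine.

Let $\bar b$ be the uniform belief. By convexity, $F(\bar b)$ is strictly below the average of the numbers $F(s)$. Hence there are a rational linear function $\ell$ and $\mu>0$ such that $G=F-\ell$ satisfies
$$G(s)\ge4\mu\ \text{ for all }s,\qquad G(\bar b)\le-4\mu .$$
It suffices to realize $G$. Indeed, adding $\ell(s)-\gamma\,\mathbb E[\ell(s')\mid s,a]$ to the reward adds $\ell$ to the value of every policy (Ng, Harada, & Russell, 1999).

Take $M_1$ from Lemma 3, with rewards bounded in absolute value by $R_1$. Choose $H$ with $\gamma^{H-1}R_1\le(1-\gamma)\mu$. We will then choose $\epsilon$ small, $m$ and $g$ by Lemma 4, and finally a large penalty $P'$.

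*The model.* The state set is $S$. An agent may *open*, by submitting a depth-$H$ policy tree of $M_1$. Or it may *continue*, by submitting a card and an action of $M_1$. In state $s$:

- If both agents open, simulate $H$ steps of $M_1$ from $s$ and pay their expected discounted reward.
- If both continue and $g$ maps their cards to $s$, simulate one step of $M_1$ and pay $\gamma^{H-1}$ times its reward. The step starts from the state determined by the observations on the cards, or from a default state if that pair is impossible.
- Otherwise, pay $-P'$ and produce default observations.

In all cases, agent $i$ receives its simulated observations and a new card. The card holds the last of these observations and a fresh uniform $u^i$. The next state is the image of the new cards under $g$.

Call a policy *faithful* if it opens at step 0 and then always continues with its latest card. Faithful policies correspond to privately randomized policies of $M_1$ with the same value. Their optimal value is therefore $G$. After step 0 their rewards have absolute value at most $(1-\gamma)\mu$.

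*Later deviations.* Fix any deterministic joint policy. The *context* of a step $t\ge1$ is the whole play just before the latest $u^1,u^2$ are drawn. Given the context, each agent's action is a function of its own $u^i$.

If no pair $(u^1,u^2)$ is penalized, then either both agents always open or both always continue. In the second case they return their cards unchanged, by Lemma 4(a). So every context is of one of three types.

1. *Both agents always continue with their latest cards.* The expected reward is at most $(1-\gamma)\mu$.
2. *The penalty has probability at least $1/m^2$.* For large $P'$, the expected reward is at most $-2\mu$.
3. *Both agents always open.* Their choices of trees partition $[m]^2$ into rectangles, whose number is bounded independently of $m$. For small $\epsilon$, Lemma 4(b) puts the expected reward within $\mu$ of its value for an independent uniform state. That value is at most $G(\bar b)+\mu$, by the choice of $H$. So the expected reward is at most $-2\mu$.

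Suppose both agents open at step 0. Let $\tau$ be the first step with a context of type 2 or 3. Given that context, the expected reward from $\tau$ onward, discounted to $\tau$, is at most $-2\mu+\gamma\mu\le-\mu$.

Modify each agent's policy so that, at its first unfaithful prescription, it switches to faithful play with a fixed action. The modified joint policy is faithful and agrees with the original before $\tau$. From $\tau$ onward it earns at least $-\mu$. The original policy is therefore worth at most $G(b)$.

*Initial deviations.* If exactly one agent opens at step 0, the value is at most $\mu-P'$. This is below $\min G$ for large $P'$.

If both continue, their cards pass in only one state $s_0$. The value is then at most $\mu-P'(1-b(s_0))$. Since $G(s_0)\ge4\mu$ and $G$ is Lipschitz, this is at most $G(b)$ for large $P'$, uniformly in $b$. Thus the optimal value is $G$. □

## 6. Discussion

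We now consider what the characterizations imply for planning, and what they leave open.

### 6.1 Consequences for Planning

By Theorem 1, any rule for transferring values that is valid for all Dec-POMDPs on the domains $X_T$ follows from (C1) to (C5). A stronger rule must use something else, such as the dynamics of the model at hand or values outside these domains.

Theorem 3 shows what it would take to extend the POMDP grid guarantee to teams.

**Corollary 1.** *Fix a rational $\gamma\in(0,1)$. The following are equivalent.*

*(a) For every two-state Dec-POMDP, some algorithm approximates its discounted value at a given rational belief within $\epsilon$, in time polynomial in $1/\epsilon$ and the length of the belief.*

*(b) $\mathsf E=\mathsf{NE}$.*

*Proof.* Assume (b). Restrict the algorithm of Definition 4 to beliefs and bounded numbers on the grid of mesh $2^{-n}$, with $n$ in unary. The accepted inputs form a language in $\mathsf{NE}=\mathsf E$. Rounding the belief and trying all grid values of $v$ gives accuracy $O(2^{-n})$ in time $2^{O(n)}$.

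Assume (a), and let $\mathcal A\in\mathsf{NE}$ be a set of positive integers written in binary. Put $K=\{0\}\cup\{1/j:j\in\mathcal A\}$ and, for $b\in[0,1]$,
$$F(b)=\max_{u\in K}(2ub-u^2)=b^2-\operatorname{dist}(b,K)^2 .$$
This function is convex and Lipschitz, and it is either zero or not affine. It is certifiable, since discarding all $j>2^{n+1}$ changes it by at most $2^{-n}$. By Theorem 3 it is a two-state value function.

If $j\in\mathcal A$, then $F(1/j)=1/j^2$. Otherwise $F(1/j)$ is smaller by at least $(j(j+1))^{-2}$. So (a) decides $\mathcal A$ in time polynomial in $j$, and $\mathcal A\in\mathsf E$. □

### 6.2 Limitations

Our models have large action and observation sets, and large penalties. The results do not restrict the structure available when those quantities are bounded in advance.

Theorem 1 prescribes values over a subset $S_0$ of the states, and Theorem 3 prescribes values at beliefs. We have not characterized finite-horizon values without auxiliary states, or discounted values at general occupancy states.

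## 7. Conclusion

We have proved two converses to the convexity of Dec-POMDP value functions. Over a fixed subset of the states and up to exponentially many labels, five properties describe finite-horizon value functions completely, and the bound on labels is sharp. For discounted values at beliefs, convexity, Lipschitz continuity and certifiability are the only constraints, apart from rationality in the affine case. This holds already with two hidden states.

## Appendix A. Correctness of the Tests

### A.1 Proof of Lemma 2

Let $Q(w,\rho)$ be the output, on coins $\rho$, of the verifier that Fact 1 gives for $\mathcal L$. Both $\rho$ and $Q(w,\rho)$ can be written in fixed formats of length $O(n)$. However, computing $Q$ takes polynomial time, which is too long.

We let agent 1 compute $Q$, and check its work with a second proof of proximity. This is a form of proof composition (Arora & Safra, 1998), close to the answer reduction of Natarajan and Wright (2019). All tapes are kept by agent 1, and coins are tossed only when needed.

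*The subroutine.* The referee draws $\rho$. Agent 1 dictates a string $Q'$ in the format of $Q$, followed by $q$ answers. A fair coin then selects a *spot check* or an *audit*.

In a spot check, the referee picks one of the $q$ queries of $Q'$ uniformly. For a query to $y$, it sends agent 2 only the position. For a query to the proof, it sends $w$ and the position. It reads agent 2's bit. It then rejects if this bit differs from agent 1's answer, or if the predicate of $Q'$ fails on agent 1's answers.

The schedule is oblivious apart from the branch and the type of query. This proves (a). For fixed $w$, agent 2's replies to proof queries also define a fixed proof string.

*A code with quickly computable entries.* The audit will check that $Q'=Q(w,\rho)$. Let $d$ be a constant, chosen below. Pad $\sigma=(w,\rho,Q')$ with zeros to a $d$-dimensional binary array of side $l$, where $l$ is the least suitable power of two. Then $l^d=O(n)$.

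View $\sigma$ as a multilinear form on $(\mathbb F_2^l)^d$. Let $C(\sigma)$ list the bits
$$\sum_{j=1}^{2^d}\lambda_j\,\sigma(u_j),\qquad\text{over all }\lambda_j\in\mathbb F_2,\ u_j\in(\mathbb F_2^l)^d .$$
Its length $K$ satisfies $\log_2K=2^d(dl+1)=\Theta(n^{1/d})$.

A nonzero multilinear form is nonzero with probability at least $2^{-d}$. So $C$ has relative distance at least $\frac12(1-e^{-1})>\frac14$. One entry of $C(\sigma)$ can be computed obliviously in $O(n)$ steps, by contracting one coordinate of the array at a time.

*The second verifier.* Let $\mathcal U$ consist of the pairs $((\mathcal M,n),Y)$ such that the one-tape machine $\mathcal M$ accepts $(n,Y)$ within $|Y|^3$ steps, with $n$ in binary. This language is in $\mathsf P$. Its verifier from Fact 1 makes $q'$ queries and runs in time
$$O\big((|\mathcal M|+\log n+\log|Y|)^a\big),$$
where $q'$ and the integer $a$ are absolute constants. Put $d=4a$.

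Let $\mathcal M$ accept exactly the strings $C(w,\rho,Q(w,\rho))$ for parameter $n$. It reads $\sigma$ from the entries indexed by unit vectors, re-encodes it, and recomputes $Q$. This takes $K^2\operatorname{poly}(n)\le K^3$ steps for large $n$. For the finitely many smaller $n$, the referee checks $Q'=Q(w,\rho)$ directly.

The second verifier runs in time $O(n^{1/4})$. Simulating it by full sweeps of its tapes is oblivious and takes $O(n^{1/2})$ steps.

*The audit.* The referee runs the second verifier on $(\mathcal M,n)$ and length $K$. Agent 1 states $q'$ answers, and the referee picks one query uniformly. For a query to $Y$, the referee computes that entry of $C(\sigma)$ itself. For a query to the proof, it sends $(w,\rho)$ and the position to agent 2 and reads a bit. It rejects on a disagreement with agent 1, or if the predicate fails on agent 1's answers.

The whole subroutine takes $O(n)$ steps. Each dictation or answer is followed by a refresh before it is used, so (R) holds.

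*Completeness.* Agent 1 dictates the correct $Q$. Both agents answer from $y$ and from the lexicographically first valid proofs. Whenever agent 2 receives a proof query, it is also sent what it needs to compute that proof. This proves (b).

*Soundness.* Suppose agent 2's table is far from $\mathcal L_w$. For at least half of the strings $\rho$, the first verifier rejects agent 2's table and proof. Fix such a $\rho$.

If $Q'=Q(w,\rho)$, agent 1's answers either violate the predicate or disagree with agent 2 on some query. The spot check then rejects with probability at least $1/q$.

If $Q'\ne Q(w,\rho)$, then $C(\sigma)$ is far from $\mathcal U_{(\mathcal M,n)}$. The same reasoning, applied to the second verifier, shows that the audit rejects with probability at least $1/(2q')$.

Thus (c) holds with $\delta=1/(8\max(q,q'))$. The argument never requires a tossed coin to be hidden from agent 1, which proves the last assertion. □

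### A.2 Proof of Lemma 4

Choose the values of $g$ independently and uniformly in $S$. Fix $(z^1,z^2)$ and put $\zeta=\max_i|Z^i|$.

For (a), consider maps $\phi^1,\phi^2$ that together change $j\ge1$ cards. There are at most $(2\zeta m^2)^j$ such pairs of maps. Each changes at least $jm/2$ pairs of cards.

Join every changed pair of cards to its image. The resulting graph has at least $jm/2$ non-isolated vertices, so it contains a forest with at least $jm/4$ edges. The probability that $g$ agrees across all these edges is at most $2^{-jm/4}$. Hence (a) fails with probability at most
$$\sum_{j\ge1}\big(2\zeta m^22^{-m/4}\big)^j,$$
which tends to zero as $m$ grows.

For (b), there are at most $4^m$ rectangles. By Hoeffding's inequality, (b) fails with probability at most $2|S|4^me^{-2\epsilon^2m^2}$, which also tends to zero. A union bound over $(z^1,z^2)$ finishes the proof. □
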